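\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\lvl}[1]{\textsf{\footnotesize[#1]}}

\title{What Free Levels Leave of the Row Dispersion:\\
The Minimax Rate for Reserve Variance in Paid Triangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
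\maketitle

\begin{abstract}
The row dispersion of a paid triangle governs the part of the reserve
variance that does not diversify within an accident year. A likelihood with
one free level per accident year estimates it at infinity. We determine what
other estimators can do in the compound hierarchy with a Gamma row frailty
and a Gamma cell shock, for $I$ accident years and a fixed number of
development years. The levels are unknown constants with a positive floor
and a bounded average fourth power, and the severity law is unknown with a
bounded fourth moment. The first two development weights differ, and the
other parameters lie in known compact ranges. The minimax error for the row
dispersion is then
\[
I^{-1/2}\exp\bigl\{\Theta\bigl((\log I)^{2/3}\bigr)\bigr\}.
\]
On stacked triangles this is also the minimax relative error for the
unconditional reserve variance. An explicit estimator attains the rate for
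the dispersion from two columns of paid amounts, without knowing the floor.
With no floor it remains an asymptotically valid lower confidence limit.
Observing the counts and knowing the severity can change only the constant in
the exponent. The cell shock is essential: without it the minimax error is
larger by a power of $I$. The rates are asymptotic and give no guarantee for
a triangle of ten rows.
\end{abstract}

\section{Introduction}\label{sec:intro}

Heterogeneity shared by the cells of an accident year does not average out as
that year runs off. Its dispersion $\kappa_r$ is therefore a central input to
the variance of a reserve. Reserving models also give each accident year its
own level, and level and heterogeneity enter the data only through their
product. We ask whether paid amounts can separate the two, and how fast.

\citet{VO2026} showed that the usual fits cannot. In a compound
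frequency--severity hierarchy, the likelihood profiled over the levels is
maximised only at $\kappa_r=\infty$ on every triangle with a positive cell,
and a two-stage second-moment fit fails as well. The cause is the
incidental-parameter problem of \citet{NS1948}. That paper concludes that
$\kappa_r$ has to come from anchored levels, richer data or a prior, while
noting that its theorem leaves other free-level estimators open. Its
companion describes the obstacle as an exact non-identification
\citep{VOV2026}.

For levels that may approach zero, that description is correct
(Proposition~\ref{prop:nofloor}). For levels with a positive floor, the
free-level triangle recovers $\kappa_r$ almost at the parametric rate, and
the value of the floor need not be known. The argument has three steps. Two
cells of a row determine the severity transform and the cell dispersion.
Removing both exposes the Laplace transform of the realised row intensities.
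These intensities form a scale mixture of Gamma laws of shape $\kappa_r$, and
if the levels have a floor, no smaller shape can represent them.

We use the labels \lvl{P} for population identification and \lvl{N} for
precision at practical size, following \citet{VO2026}, but our cell means
are never taken as known. We add the label \lvl{M} for results on the
minimax error over all estimators. Throughout,
\[
r_I(c)=I^{-1/2}\exp\bigl\{c\,(\log I)^{2/3}\bigr\}.
\]

The closest earlier work is on semiparametric mixtures \citep{KW1956}. A tail
restriction on the mixing law is a classical way to identify a structural
parameter \citep{ER1982,HS1984}. \citet{I1996} related such restrictions to
rates for a scale parameter. \citet{I1999} showed that the root-$n$ rate is
unattainable in a class of mixtures that includes the Gamma and the negative
binomial. For a Gaussian variance with bounded unknown means the minimax rate
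is logarithmic \citep{K2024}. In those problems one observes a draw from the
mixture. Here a cell shock, a Poisson count and an unknown severity stand
between that draw and the data, and we know of no earlier rate for this
model.

Three ideas in the proofs are borrowed. The removal of the severity is a
variant of the repeated-measurement identity of \citet{K1967}. Locating a
structural parameter where a deconvolved law ceases to be positive follows
\citet{L1989}, and the resulting inference is one-sided in the sense of
\citet{D1988}. The lower bound combines convex duality with complex analysis,
as in \citet{PW2019}.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*), leftmargin=*, itemsep=4pt]
\item \emph{An estimator that survives free levels.} With a Gamma cell shock
and the parameter bounds of Definition~\ref{def:class}, an explicit function
of the first two paid columns is an asymptotic lower confidence limit for
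$\kappa_r$. If the levels have a floor, it lies within $r_I(C)$ of
$\kappa_r$ with probability tending to one (Theorem~\ref{thm:upper}). It uses
no exposure, counts, prior or parametric severity.
\item \emph{A boundary for every estimator.} For levels in any band $[a,b]$
with $a<b$, no estimator has worst-case error of smaller order than $r_I(c)$,
for some $c>0$. This holds even when the counts are observed and the pattern,
severity and cell dispersion are known (Theorem~\ref{thm:lower}).
\item \emph{A cell shock that adds information.} Without the cell shock, the
minimax error over the same band is at least $I^{-\gamma}$ for some
$\gamma<1/2$ (Proposition~\ref{prop:noshock}). The noisier hierarchy is
asymptotically the more informative one.
\item \emph{The reserve variance.} On stacked triangles, under the same
assumptions as in (1) and (2), both bounds carry over to the relative error
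of the unconditional reserve variance (Corollary~\ref{cor:variance}).
\end{enumerate}

Section~\ref{sec:model} gives the model and Section~\ref{sec:population} the
population identities. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the
two bounds, and Section~\ref{sec:variance} applies them to the reserve.
Section~\ref{sec:precision} treats short triangles and
Section~\ref{sec:implications} the implications.

\section{The Hierarchy with Free Levels}\label{sec:model}

\subsection{The hierarchy}

Gamma laws are written with shape and rate. The model is that of
\citet[Definition~2.1]{VO2026}, with the Gamma severity replaced by an
arbitrary law.

\begin{definition}[Two-level hierarchy]\label{def:model}
For accident years $i=1,\dots,I$ and development years $j=1,\dots,J$,
\begin{gather*}
\lambda_i\sim\mathrm{Gamma}(\kappa_r,\kappa_r/\mu_i),\qquad
\varepsilon_{ij}\sim\mathrm{Gamma}(\kappa_c,\kappa_c),\\
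N_{ij}\mid\lambda_i,\varepsilon_{ij}\sim
\mathrm{Poisson}(\lambda_i\varepsilon_{ij}w_j),\qquad
X_{ij}=\sum_{k=1}^{N_{ij}}Y_{ijk}.
\end{gather*}
The intensities and shocks are independent, and the counts are conditionally
independent given them. The severities are independent of all these and are
independent copies of a variable $Y>0$ with mean $\bar Y$. The levels
$\mu_i>0$ are constants, and the weights $w_j>0$ sum to one.
\end{definition}

The case $\kappa_c=\infty$ means $\varepsilon_{ij}=1$, and $\kappa_r=\infty$
means $\lambda_i=\mu_i$. Both dispersions are finite unless stated otherwise.

\paragraph{Design.} The number $J\ge2$ is fixed and $I\to\infty$. Row $i$ is
observed in its first $k_i\ge1$ cells, and at least half of the rows have
$k_i\ge2$. This covers a run-off trapezoid. It also covers the \emph{stacked
design} of $I/J$ triangles of size $J\times J$, in which each value of $k_i$
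occurs $I/J$ times and every row has its own level.

\begin{definition}[Parameter classes]\label{def:class}
For $L>1$, the class $\mathcal P_I(L)$ consists of all parameters and
severity laws with
\begin{enumerate}[label=(\roman*), nosep]
\item $\kappa_r,\kappa_c\in[1/L,L]$, $\min_jw_j\ge1/L$ and
$|w_1-w_2|\ge1/L$;
\item $\bar Y\ge1/L$ and $\E Y^4\le L$;
\item $I^{-1}\sum_i\mu_i^4\le L$ and $\bar\mu\ge1/L$, where $\bar\mu$ is the
average level of the rows with $k_i\ge2$.
\end{enumerate}
For $a>0$, the subclass $\mathcal P_I(L,a)$ also has the \emph{floor}
$\min_i\mu_i\ge a$.
\end{definition}

No level is tied to an exposure, a trend or another level. The estimator will
depend on $L$ and not on $a$.

\subsection{The reserve variance}

Let $R=\sum_i\sum_{j>k_i}X_{ij}$ be the outstanding amount. Put
$A=\E Y^2/\bar Y$, $u_i=\sum_{j>k_i}w_j$ and $v_i=\sum_{j>k_i}w_j^2$. Given
$\lambda_i$, the outstanding amount of row $i$ has mean $u_i\bar Y\lambda_i$
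and variance $Au_i\bar Y\lambda_i+v_i\bar Y^2\lambda_i^2/\kappa_c$. Since
$\Var(\lambda_i)=\E\lambda_i^2/(1+\kappa_r)$,
\begin{equation}\label{eq:V}
\frac{\Var(R)}{I}
=\underbrace{A\,V_1}_{\text{severity}}
+\underbrace{\frac{V_2}{1+\kappa_r}}_{\text{row frailty}}
+\underbrace{\frac{V_3}{\kappa_c}}_{\text{cell shock}},
\end{equation}
where
\[
V_1=\frac{\bar Y}{I}\sum_iu_i\E\lambda_i,\qquad
V_2=\frac{\bar Y^2}{I}\sum_iu_i^2\E\lambda_i^2,\qquad
V_3=\frac{\bar Y^2}{I}\sum_iv_i\E\lambda_i^2 .
\]
This is Proposition~2.3 of \citet{VO2026}, written in terms of the realised
intensities. Every quantity in \eqref{eq:V} except $\kappa_r$ will turn out
to be a simple function of first and second moments of the observed cells.

\section{Population Identification with Unknown Levels}\label{sec:population}

In this section and the next, $c$ and $C$ are positive constants that may
change between lines. They depend on $L$, and on $a$ where a floor is
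assumed. Complex powers take their principal values.

\subsection{Removing the severity and the cell shock}

Write $\langle g\rangle$ for the average of $g(X_{i1},X_{i2})$ over the rows
with $k_i\ge2$. Sums over $i$ in this section run over those rows. For
$j,l\in\{1,2\}$ and $\re s\ge0$ define
\[
m_j=\E\langle X_j\rangle,\qquad m_{jl}=\E\langle X_jX_l\rangle,\qquad
f_j(s)=\frac{\E\langle X_je^{-sX_1}\rangle}{m_j}.
\]
We have $m_j=w_j\bar Y\bar\mu$, $m_{12}\ge m_1m_2$ and
$\E X_{ij}^4\le C(1+\mu_i^4)$. On $\mathcal P_I(L)$, therefore,
\begin{equation}\label{eq:moments}
\min\{m_1,m_2,m_{12},|m_1-m_2|\}\ge c,\qquad
\E\langle X_1^4+X_2^4\rangle\le C .
\end{equation}
Fix $C_1=C_1(L)$ such that $m_{1j}/m_j\le C_1/2$ for $j=1,2$ throughout the
class.

Call a triple $(g_1,g_2,\kappa)$ \emph{regular} if $\kappa\in[1/L,L]$ and
each $g_j$ is holomorphic on $\re s>0$ and continuously differentiable on
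$\re s\ge0$, with $g_j(0)=1$ and $|g_j'|\le C_1$. The triple
$(f_1,f_2,\kappa_c)$ is regular. To a regular triple attach the function
\begin{equation}\label{eq:psi}
\psi(s)=g_2(s)^{-1/\kappa}\int_0^sg_1(z)\,g_2(z)^{1/\kappa-1}\,dz .
\end{equation}
Because $|g_j(s)-1|\le C_1|s|$, we have $\psi(s)=s+O(|s|^2)$ and
$\psi'(s)=1+O(|s|)$ near zero, uniformly over regular triples. We can
therefore fix $\tau=\tau(L)\in(0,1]$ such that every regular triple satisfies
\begin{equation}\label{eq:tau}
|g_j(s)-1|\le\tfrac12,\qquad|\psi'(s)|\le2,\qquad
\Bigl|\frac1{\psi(s)}-\frac1s\Bigr|\le\frac1{2\tau}
\qquad(0<|s|\le\tau,\ \re s\ge0).
\end{equation}
Let $\mathcal C$ be the boundary of this half-disc, run anticlockwise from
$0$ to $0$.

The rescaled intensity $\theta_i=w_1\bar Y\lambda_i/\kappa_c$ is
$\mathrm{Gamma}(\kappa_r,t_i)$ with $t_i=\kappa_r\kappa_c/(w_1\bar Y\mu_i)$.
Let $\theta$ have the size-biased version of the average law of the
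$\theta_i$. Its Laplace transform is
\begin{equation}\label{eq:Lambda}
\Lambda(u)=\E e^{-u\theta}
=\sum_i\pi_i\Bigl(\frac{t_i}{t_i+u}\Bigr)^{\kappa_r+1},
\qquad \pi_i=\frac{\mu_i}{\sum_l\mu_l}.
\end{equation}

\begin{proposition}[What two paid columns determine \lvl{P}]\label{prop:invert}
On $\mathcal P_I(L)$ the following hold.
\begin{enumerate}[label=(\roman*), itemsep=2pt]
\item The cell dispersion and the severity composite are given by
\begin{equation}\label{eq:kc}
1+\frac1{\kappa_c}=\frac{m_2m_{11}-m_1m_{22}}{m_{12}(m_1-m_2)},\qquad
A=\frac{m_{11}}{m_1}-\Bigl(1+\frac1{\kappa_c}\Bigr)\frac{m_{12}}{m_2}.
\end{equation}
\item On the half-disc, the function \eqref{eq:psi} attached to
$(f_1,f_2,\kappa_c)$ is $\psi(s)=(1-\E e^{-sY})/\bar Y$.
\item For every smooth $\varrho$ with compact support in $(0,\infty)$,
\begin{equation}\label{eq:invert}
\int_0^\infty\varrho(u)\Lambda(u)\,du
=\frac1{2\pi\ii}\int_{\mathcal C}
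K_\varrho\bigl(1/\psi(s),\kappa_c\bigr)\,f_2(s)\,\psi'(s)\,ds,
\end{equation}
where $K_\varrho(p,\kappa_c)=\Gamma(\kappa_c)\,p^{2-\kappa_c}
\int\varrho(u)\,u^{1-\kappa_c}e^{pu}\,du$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $q$ be the average of $\bar Y^2\E\lambda_i^2$. Then
$m_{12}=w_1w_2q$ and $m_{jj}=Am_j+(1+1/\kappa_c)w_j^2q$. Using
$w_1/w_2=m_1/m_2$ gives the second formula, and also its version with the
indices exchanged. Their difference is the first formula.

(ii) Put $\psi_0(s)=(1-\E e^{-sY})/\bar Y$, so that $\re\psi_0\ge0$.
Integrating out the count and the shock gives
$\E[e^{-sX_{i1}}\mid\lambda_i]=(1+\theta_i\psi_0(s))^{-\kappa_c}$. Given
$\lambda_i$, the second cell is independent of the first and has mean
proportional to $\theta_i$. Hence
\[
f_2=\E(1+\theta\psi_0)^{-\kappa_c},\qquad
f_1=\psi_0'\,\E(1+\theta\psi_0)^{-\kappa_c-1},
\]
the latter by differentiating the conditional transform. It follows that
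$f_2\psi_0'+\psi_0f_2'/\kappa_c=f_1$. This says
$(f_2^{1/\kappa_c}\psi_0)'=f_1f_2^{1/\kappa_c-1}$, and $\psi_0(0)=0$.

(iii) The function $F(p)=\E(p+\theta)^{-\kappa_c}$ is holomorphic off
$(-\infty,0]$ and satisfies $|F(p)|\le|p|^{-\kappa_c}$ for $\re p\ge0$. For
$\re p>0$,
\[
\Gamma(\kappa_c)F(p)=\int_0^\infty u^{\kappa_c-1}\Lambda(u)e^{-pu}\,du .
\]
The entire function $Q(p)=\int\varrho(u)u^{1-\kappa_c}e^{pu}\,du$ decays
faster than any power in vertical strips. Fourier inversion of $Q$ and
Fubini's theorem give
\[
\int\varrho\Lambda
=\frac{\Gamma(\kappa_c)}{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}Q(p)F(p)\,dp .
\]
As $s$ runs along $\mathcal C$, the point $p=1/\psi(s)$ runs from
$+\ii\infty$ to $-\ii\infty$. By (ii) and \eqref{eq:tau} it avoids zero and
stays in $0\le\re p\le3/(2\tau)$. Cauchy's theorem moves the line of
integration to this path, reversed. Substituting
$F(p)=p^{-\kappa_c}f_2(s)$ and $dp=-p^2\psi'(s)\,ds$ gives
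\eqref{eq:invert}.
\end{proof}

\subsection{A sign test for the row dispersion}

We next build weights $\varrho$ for which $\int\varrho\Lambda$ is
non-negative whenever a trial shape $\kappa$ is at least $\kappa_r$. Let
$H\ge4$, and for $t\notin[-H,0]$ put
\[
x(t)=\Bigl(\frac{Ht}{H+t}\Bigr)^{1/2},\qquad
\beta(t)=\frac{x(t)-1}{x(t)+1},\qquad
B_\ell(t)=\beta(t)^{2\ell}\{\beta(\infty)-\beta(t)\},\quad\ell=1,2,\dots
\]
Since $\re x>0$, we have $|\beta|<1$. The function $\beta$ increases on
$(0,\infty)$, so $B_\ell\ge0$ there. Moreover $B_\ell$ is holomorphic off
$[-H,0]$, is bounded by $2$ and vanishes at infinity. Collapsing Cauchy's
integral onto the cut gives
\[
B_\ell(t)=\int_0^H\frac{\sigma_\ell(u)}{t+u}\,du,\qquad
\sigma_\ell(u)=-\frac1\pi\im B_\ell(-u+\ii0),\qquad|\sigma_\ell|\le1 .
\]
Fix a smooth probability density $\chi$ supported in $[1,2]$. For
$\kappa\in[1/L,L]$ define
\begin{equation}\label{eq:rho}
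\varrho_{\kappa,\ell}(v)=\int_0^H\!\!\int_0^1\sigma_\ell(u)\,\kappa z^{\kappa-1}\,
\chi\bigl(v-u-z(H-u)\bigr)\,dz\,du,\qquad
T_{\kappa,\ell}=\int\varrho_{\kappa,\ell}\,\Lambda .
\end{equation}
The weight $\varrho_{\kappa,\ell}$ is supported in $[1,H+2]$. Its $j$th
derivative is bounded by $H\|\chi^{(j)}\|_\infty$, whatever $\kappa$ and
$\ell$ are.

\begin{proposition}[The sign test \lvl{P}]\label{prop:sign}\leavevmode
\begin{enumerate}[label=(\roman*), itemsep=2pt]
\item For arbitrary levels, $T_{\kappa,\ell}\ge0$ whenever
$\kappa\ge\kappa_r$.
\item On $\mathcal P_I(L,a)$ there are $\rho\in(0,1)$ and $H_0$, depending
only on $L$ and $a$, such that
\begin{equation}\label{eq:signal}
T_{\kappa_r-\delta,\ell}\le C\rho^\ell-c\,\delta\,H^{-L-1}e^{-12\ell/\sqrt H}
\end{equation}
for all $H\ge H_0$, $\ell\ge1$ and $0<\delta\le1/2$ with
$\kappa_r-\delta\ge1/L$.
\end{enumerate}
\end{proposition}

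\begin{proof}
Euler's integral gives
$(t+u)^{-1}(t+H)^{-\kappa}=\int_0^1\kappa z^{\kappa-1}\{t+u+z(H-u)\}^{-\kappa-1}dz$.
Hence, for $t\ge0$,
\begin{equation}\label{eq:h}
h(t):=\int\frac{\varrho_{\kappa,\ell}(v)}{(t+v)^{\kappa+1}}\,dv
=\int_1^2\chi(y)\,\frac{B_\ell(t+y)}{(t+y+H)^{\kappa}}\,dy\ \ge0 .
\end{equation}
By \eqref{eq:Lambda}, $T_{\kappa,\ell}=\sum_i\pi_it_i^{\kappa_r+1}g(t_i)$
with $g(t)=\int\varrho_{\kappa,\ell}(v)(t+v)^{-\kappa_r-1}dv$.

(i) If $\kappa=\kappa_r$, then $g=h$. If $\kappa>\kappa_r$, then
$z^{-\kappa_r-1}$ is a fixed positive multiple of
$\int_0^\infty y^{\kappa-\kappa_r-1}(z+y)^{-\kappa-1}dy$. So $g(t)$ is the
same multiple of $\int_0^\infty y^{\kappa-\kappa_r-1}h(t+y)\,dy\ge0$.

(ii) Let $\kappa=\kappa_r-\delta$. Write $z^{-\kappa-1}$ as a Gamma integral
and use
$\int_0^\infty(1-e^{-\lambda y})y^{-1-\delta}dy=\lambda^\delta\Gamma(1-\delta)/\delta$.
This exhibits $g$ as a fractional derivative of $h$:
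\begin{equation}\label{eq:frac}
g(t)=c_\delta\int_0^\infty\frac{h(t)-h(t+y)}{y^{1+\delta}}\,dy,\qquad
c_\delta=\frac{\delta\,\Gamma(\kappa+1)}{\Gamma(1-\delta)\Gamma(\kappa+1+\delta)}
\in[c\delta,C\delta].
\end{equation}
The floor gives $t_i\le t_*:=L^4/a$. Take $H_0=t_*+4$.

First, $h$ is small where the $t_i$ lie. On $[1,t_*+3]$ we have
$4/5\le x^2\le t_*+3$, so $|\beta|\le\rho$ for some $\rho<1$ depending only
on $t_*$. Cauchy's estimate gives $|\beta'|\le1$ there. By \eqref{eq:h},
\[
|h|+|h'|\le C\ell\rho^{2\ell-1}\le C\rho^\ell\qquad\text{on }[0,t_*+1].
\]

Second, $h$ is much larger near $H$. On $[H,2H+2]$ we have
$H/2\le x^2\le5H/7$. There $\beta\ge e^{-4/x}\ge e^{-6/\sqrt H}$, and
\[
\beta(\infty)-\beta=\frac{2(\sqrt H-x)}{(\sqrt H+1)(x+1)}\ge cH^{-1/2}.
\]
Thus $h\ge cH^{-\kappa-1/2}e^{-12\ell/\sqrt H}$ on $[H,2H]$.

Now take $t\le t_*$ in \eqref{eq:frac}. The range $y\le1$ contributes at
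most $C\rho^\ell$ to the integral. On $y>1$, the term $h(t)$ contributes
$h(t)/\delta$. The term $-h(t+y)$ is non-positive, and we keep it only where
$t+y\in[H,2H]$. That range has length $H$, and on it
$y^{-1-\delta}\ge(2H)^{-3/2}$. So $g(t)$ obeys the bound in
\eqref{eq:signal}.

It remains to bound the total weight $\sum_i\pi_it_i^{\kappa_r+1}$. It is at
most $t_*^{\kappa_r+1}\le C$. By Jensen's inequality it is at least
$(\sum_i\pi_it_i)^{\kappa_r+1}
=\{\kappa_r\kappa_c/(w_1\bar Y\bar\mu)\}^{\kappa_r+1}\ge c$.
\end{proof}

For $H$ so large that $e^{-12/\sqrt H}>\rho$, the bound \eqref{eq:signal}
becomes negative as $\ell$ grows. The average law of the first two columns
therefore identifies $\kappa_r$ under a floor, although the cell means are
unknown.

\section{What a Free-Level Estimator Recovers}\label{sec:upper}

\subsection{The estimator}

Set
\[
H=(\log I)^{2/3},\qquad\eta_I=I^{-1/2}e^{3H/\tau},
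\]
with $I$ large enough that $H\ge4$. The estimator has four steps.
\begin{enumerate}[label=\arabic*., itemsep=2pt]
\item Compute $\hat m_j=\langle X_j\rangle$,
$\hat m_{jl}=\langle X_jX_l\rangle$ and
$\hat f_j(s)=\langle X_je^{-sX_1}\rangle/\hat m_j$. Obtain $1/\hat\kappa_c$
from \eqref{eq:kc} and project it onto $[1/L,L]$. If a denominator vanishes,
or if $\hat m_{1j}>C_1\hat m_j$ for some $j$, return $\hat\kappa_r=1/L$.
\item Otherwise $(\hat f_1,\hat f_2,\hat\kappa_c)$ is regular. Compute
$\hat\psi$ from \eqref{eq:psi}.
\item Let $\hat T_{\kappa,\ell}$ be the right-hand side of
\eqref{eq:invert} at $\varrho_{\kappa,\ell}$, $\hat\psi$, $\hat f_2$ and
$\hat\kappa_c$. It is real by conjugate symmetry, and continuous in $\kappa$.
\item Return the largest rejected shape,
\[
\hat\kappa_r=\sup\bigl\{\kappa\in[1/L,L]:\ \hat T_{\kappa,\ell}<-\eta_I
\text{ for some }\ell\le(\log I)^2\bigr\},
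\]
with the value $1/L$ if no shape is rejected.
\end{enumerate}

\subsection{The rate}

\begin{lemma}[Sampling error of the sign test]\label{lem:noise}
For large $I$ and uniformly over $\mathcal P_I(L)$, the following holds with
probability at least $1-C/\log I$. The estimator passes step 1, and
$|\hat T_{\kappa,\ell}-T_{\kappa,\ell}|\le\eta_I$ for all $\kappa\in[1/L,L]$
and all $\ell$.
\end{lemma}

\begin{proof}
Put $e_I=I^{-1/2}\log I$. Consider the event on which the five sample moments
are within $e_I$ of their means and
\[
\int_{\mathcal C}\bigl|\langle X_1X_je^{-sX_1}\rangle
-\E\langle X_1X_je^{-sX_1}\rangle\bigr|\,|ds|\le e_I\qquad(j=1,2).
\]
The rows are independent and $|e^{-sX_1}|\le1$, so by \eqref{eq:moments} each
of these averages has variance at most $C/I$. By Markov's inequality the
event has probability at least $1-C/\log I$. We work on it.

By \eqref{eq:moments}, step 1 is passed for large $I$, and
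\[
|\hat\kappa_c-\kappa_c|\le Ce_I,\qquad
\int_{\mathcal C}|\hat f_j'-f_j'|\,|ds|\le Ce_I .
\]
Since $\hat f_j(0)=f_j(0)$, also $\sup_{\mathcal C}|\hat f_j-f_j|\le Ce_I$.
Each $s\in\mathcal C$ is joined to zero along $\mathcal C$ by a path of
length at most $C|s|$. Integrating \eqref{eq:psi} along it and using
\eqref{eq:tau} gives $|\hat\psi(s)-\psi(s)|\le Ce_I|s|$. The identity
$\psi'=(f_1-\psi f_2'/\kappa_c)/f_2$ holds with and without hats. Therefore
\begin{equation}\label{eq:errors}
\Bigl|\frac1{\hat\psi(s)}-\frac1{\psi(s)}\Bigr|\le\frac{Ce_I}{|s|},\qquad
\int_{\mathcal C}|\hat\psi'-\psi'|\,|ds|\le Ce_I .
\end{equation}

Both $1/\psi(s)$ and $1/\hat\psi(s)$ lie in the disc $|p-1/s|\le1/(2\tau)$.
On that disc $|p|\ge1/(2|s|)\ge1/2$, $|\arg p|\le2\pi/3$ and
$|\re p|\le3/(2\tau)$. Let $K=K_{\varrho_{\kappa,\ell}}$. Integrate by parts
three times in $u$, in $K$ and in its two partial derivatives. The bounds
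after \eqref{eq:rho} give
\[
|K|+|p\,\partial_pK|+|\partial_{\kappa_c}K|
\le CH^Ce^{3(H+2)/(2\tau)}\le Ce^{2H/\tau}
\]
on the disc, uniformly in $s$, $\kappa$, $\ell$ and $\kappa_c\in[1/L,L]$. By
\eqref{eq:errors}, replacing $(1/\psi,\kappa_c)$ by
$(1/\hat\psi,\hat\kappa_c)$ changes $K$ by at most $Ce_Ie^{2H/\tau}$. Replace
the three factors of \eqref{eq:invert} one at a time to obtain
$|\hat T_{\kappa,\ell}-T_{\kappa,\ell}|\le Ce_Ie^{2H/\tau}$. This is at most
$\eta_I$ for large $I$.
\end{proof}

\begin{theorem}[Recovery of the row dispersion under free levels \lvl{M}]
\label{thm:upper}
Fix $L$. The estimator $\hat\kappa_r$ has the following properties for all
large $I$.
\begin{enumerate}[label=(\roman*), itemsep=2pt]
\item With or without a floor it is a lower confidence limit:
\[
\sup_{\mathcal P_I(L)}P(\hat\kappa_r>\kappa_r)\le C/\log I .
\]
\item For every $a>0$ there is $C=C(L,a)$ such that
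\[
\sup_{\mathcal P_I(L,a)}P\bigl(|\hat\kappa_r-\kappa_r|>r_I(C)\bigr)\le C/\log I .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event of Lemma~\ref{lem:noise}.

(i) For $\kappa\ge\kappa_r$, Proposition~\ref{prop:sign}(i) gives
$\hat T_{\kappa,\ell}\ge-\eta_I$. No such $\kappa$ is rejected.

(ii) Take $\ell=\lceil\log I/\log(1/\rho)\rceil$, which is at most
$(\log I)^2$ for large $I$. Then $\rho^\ell\le1/I$. Since $\log I=H^{3/2}$,
also $\ell/\sqrt H\le CH$. Let $\delta=r_I(C')=I^{-1/2}e^{C'H}$, which tends
to zero. If $\kappa_r-\delta<1/L$, then $\hat\kappa_r\ge\kappa_r-\delta$
trivially. Otherwise \eqref{eq:signal} gives
\[
T_{\kappa_r-\delta,\ell}\le C/I-c\,I^{-1/2}H^{-L-1}e^{(C'-C)H}<-2\eta_I
\]
for a large fixed $C'$ and all large $I$. So $\kappa_r-\delta$ is rejected.
With (i), $\kappa_r-\delta\le\hat\kappa_r\le\kappa_r$.
\end{proof}

The power $2/3$ comes from a balance. Reading $\Lambda$ on a range of length
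$H$ multiplies the noise by $e^{CH}$. Suppressing the unknown levels to order
$1/I$ divides the signal by $\exp(C\log I/\sqrt H)$. The two costs match at
$H=(\log I)^{2/3}$. The next section shows that no method avoids a loss of
this order.

\section{What No Estimator Recovers}\label{sec:lower}

Fix $\kappa>0$, the cell dispersion, the pattern, the severity law and a band
$0<a<b$. Constants in this section depend on these. Choose an interval
$\mathcal T=[t_0,t_1]$ with $\kappa/b<t_0<t_1<\kappa/a$.

Let $P_{\kappa,t}$ be the law of a complete row of counts
$\mathbf N=(N_1,\dots,N_J)$ when $\lambda\sim\mathrm{Gamma}(\kappa,t)$. Put
$P_*=P_{\kappa,t_0}$, with expectation $\E_*$. Call a real function $\varphi$
of the counts a \emph{contrast} if $\E_*\varphi=0$ and $\E_*\varphi^2\le1$,
and write
\[
\Phi(t)=\E_{\kappa,t}\varphi(\mathbf N),\qquad
\Psi(\lambda)=\E[\varphi(\mathbf N)\mid\lambda].
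\]
The Cauchy--Schwarz inequality, applied with the likelihood ratio of
$\lambda$, gives
\begin{equation}\label{eq:CS}
\E_{\kappa,t}|\varphi|\le\Bigl(\frac{t^2}{t_0(2t-t_0)}\Bigr)^{\kappa/2}
\le Ct^{\kappa/2}\qquad(t\ge3t_0/4).
\end{equation}

We use the following form of the two-constants theorem
\citep[Section~4.3]{R1995}. Let $f$ be holomorphic with $|f|\le C$ on an open
disc, and let $|f|\le\eta$ on a segment of positive length inside it. Then on
any compact subset of the disc $|f|\le C^{1-\omega}\eta^\omega$, where
$\omega\in(0,1)$ depends only on the three sets.

\subsection{Two lemmas}

The first lemma says that a contrast which is blind to the levels in the band
is also nearly blind to all smaller levels.

\begin{lemma}[Propagation of smallness]\label{lem:flat}
Let $\kappa_c<\infty$. Every contrast satisfies
$\sup_{t\ge t_0}|t\Phi'(t)|\le C$. If $|\Phi|\le e^{-M}$ on $\mathcal T$ for
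some $M\ge0$, then
\[
\sup_{t\ge t_0}|t\Phi'(t)|\le C\exp(-cM^{2/3}).
\]
\end{lemma}

\begin{proof}
Given $\lambda$, the counts are independent negative binomials:
\[
p(\bn\mid\lambda)=\prod_{j=1}^J\binom{n_j+\kappa_c-1}{n_j}
(1-q_j)^{\kappa_c}q_j^{n_j},\qquad
q_j=q_j(\lambda)=\frac{\lambda w_j}{\kappa_c+\lambda w_j}.
\]

\emph{Step 1: continuation in $\sqrt t$.} For $\zeta>0$, the substitution
$\lambda=y/\zeta$ gives
\[
P_{\kappa,\zeta^2}(\bn)=\frac{\zeta^\kappa}{\Gamma(\kappa)}
\int_0^\infty y^{\kappa-1}e^{-\zeta y}\,p(\bn\mid y/\zeta)\,dy .
\]
Up to its binomial coefficient, the $j$th factor of $p(\bn\mid y/\zeta)$ is
$z_j^{\kappa_c}(1+z_j)^{-n_j-\kappa_c}$ with $z_j=\kappa_c\zeta/(w_jy)$. Now
let $\re\zeta>0$. Since $|1+z_j|\ge1+\re z_j$, the integral is holomorphic in
$\zeta$ and
\[
|P_{\kappa,\zeta^2}(\bn)|\le\Bigl(\frac{|\zeta|}{\re\zeta}\Bigr)^{d}
P_{\kappa,(\re\zeta)^2}(\bn),\qquad d=\kappa+J\kappa_c .
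\]
By \eqref{eq:CS}, $\Phi(\zeta^2)$ extends holomorphically to
$\re\zeta>\zeta_0:=\sqrt{3t_0/4}$, where it is bounded by $C|\zeta|^d$. For
real $t\ge t_0$, the disc $|t'-t|\le t/10$ has $\re\sqrt{t'}\ge\sqrt{0.9t}$.
So it lies in this domain, and Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|t\Phi'(t)|\le10\max_{|t'-t|\le t/10}|\Phi(t')| .
\end{equation}

\emph{Step 2: small intensities.} Choose $\lambda_0>0$ such that
$|\lambda w_j|\le\kappa_c/2$ and $|q_j(\lambda)|\le q_j(1)$ for all $j$ and
all complex $|\lambda|\le2\lambda_0$. On that disc,
$|p(\bn\mid\lambda)|\le Cp(\bn\mid\lambda')$ for every $\lambda'\in[1,2]$.
Integrating over $\lambda'$ gives $|p(\bn\mid\lambda)|\le CP_*(\bn)$. Hence
$\Psi$ is holomorphic and bounded by $C$ on $|\lambda|<2\lambda_0$.

For $t\ge2t_0$ we have $t\Phi'(t)=\E_{\kappa,t}[(\kappa-t\lambda)\Psi(\lambda)]$.
Split the expectation at $\lambda_0$. Below $\lambda_0$, use
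$\E_{\kappa,t}|\kappa-t\lambda|\le2\kappa$. Above it, use
$\E_*|\Psi(\lambda)|\le1$ and the bound $(t/t_0)^\kappa e^{-t\lambda/2}$ on
the likelihood ratio. This gives
\begin{equation}\label{eq:large}
|t\Phi'(t)|\le C\sup_{[0,\lambda_0]}|\Psi|+Ce^{-\lambda_0t/4}
\qquad(t\ge2t_0).
\end{equation}
Together with \eqref{eq:cauchy} on $[t_0,2t_0]$, this proves the first claim.
For the second we may now assume that $M$ is large.

\emph{Step 3: smallness away from the band.} On $\re\zeta\ge\zeta_0$ consider
the Green potential
\[
v(\zeta)=c_0\int_{\sqrt{t_0}}^{\sqrt{t_1}}
\log\Bigl|\frac{\zeta+\xi-2\zeta_0}{\zeta-\xi}\Bigr|\,d\xi ,
\]
with $c_0>0$ chosen so that $v\le1$. It is continuous, harmonic off the
segment of integration, and zero on the boundary line and at infinity. Its
integrand equals
\[
\tfrac12\log\Bigl(1+\frac{4(\re\zeta-\zeta_0)(\xi-\zeta_0)}{|\zeta-\xi|^2}\Bigr),
\]
so $v(\zeta)\ge c(\re\zeta-\zeta_0)/|\zeta|^2$. For $C$ large, the function
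$\log|\Phi(\zeta^2)/(C\zeta^d)|+Mv(\zeta)$ is subharmonic off the segment.
Its upper limit is at most zero on the segment, on the line and at infinity.
By the maximum principle it is at most zero throughout. Thus
\begin{equation}\label{eq:sector}
|\Phi(t)|\le C|t|^{d/2}\exp\bigl(-cM|t|^{-1/2}\bigr)
\end{equation}
wherever $\re\sqrt t-\zeta_0$ is at least a fixed positive multiple of
$|t|^{1/2}$. This includes the discs in \eqref{eq:cauchy}, and all large $t$
with $|\arg t|\le3\pi/4$. The second claim follows for
$t_0\le t\le M^{2/3}$.

\emph{Step 4: Laplace inversion.} The Laplace transform of
$\lambda^{\kappa-1}\Psi(\lambda)/\Gamma(\kappa)$ converges absolutely on
$\re t\ge t_0$, where it equals $t^{-\kappa}\Phi(t)$. Put $S=c_1M^{2/3}$. Let
$\mathcal K$ consist of the arc $|t|=S$, $|\arg t|\le3\pi/4$, and the two
radial rays from its ends to infinity, oriented upwards. For
$0<\lambda\le\lambda_0$,
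\[
\frac{\lambda^{\kappa-1}\Psi(\lambda)}{\Gamma(\kappa)}
=\frac1{2\pi\ii}\int_{\mathcal K}e^{\lambda t}\,t^{-\kappa}\Phi(t)\,dt .
\]
To justify this, integrate the left-hand side repeatedly from zero until its
transform is integrable on a vertical line. This is possible because $\Phi$
grows polynomially. Apply the Bromwich formula, deform the line to
$\mathcal K$, and differentiate back under the integral.

Take $\lambda\in[\lambda_0/2,\lambda_0]$. By \eqref{eq:sector} the arc
contributes at most $CS^C\exp(\lambda_0S-cM/\sqrt S)$. For a small fixed
$c_1$ this is at most $C\exp(-cM^{2/3})$. On the rays
$|e^{\lambda t}|\le e^{-\lambda_0|t|/3}$, so they contribute at most
$Ce^{-cS}$. Hence $|\Psi|\le C\exp(-cM^{2/3})$ on $[\lambda_0/2,\lambda_0]$.

By Step 2 and the two-constants theorem, the same bound holds on
$[0,\lambda_0]$ with a smaller $c$. Inequality \eqref{eq:large} now proves
the second claim for $t\ge M^{2/3}$.
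\end{proof}

The second lemma turns such a bound into two nearly indistinguishable
mixtures. Let $\mathcal G$ be the set of probability laws on $\mathcal T$
with mass at least $1/2$ at $t_0$, and put
$P_{\kappa,G}=\int P_{\kappa,t}\,dG(t)$. In the Hilbert norm
$\|g\|^2=\sum_{\bn}g(\bn)^2/P_*(\bn)$ define
\[
D(\delta)=\inf_{G,G'\in\mathcal G}\|P_{\kappa,G}-P_{\kappa-\delta,G'}\|,
\qquad0<\delta\le\kappa/4 .
\]
These norms are finite, because the likelihood ratios of $\lambda$ against
$\mathrm{Gamma}(\kappa,t_0)$ have uniformly bounded second moments.

\begin{lemma}[Separation]\label{lem:sep}
Let $\kappa_c\le\infty$. If $D(\delta)>0$, there is a contrast with
\begin{equation}\label{eq:sep}
D(\delta)+\tfrac12\sup_{\mathcal T}|\Phi|
\le C\delta\sup_{t\ge t_0}|t\Phi'(t)| .
\end{equation}
\end{lemma}

\begin{proof}
The differences $P_{\kappa,G}-P_{\kappa-\delta,G'}$ form a convex set. Let
$g$ be the element of least norm in its closure. Its entries sum to zero, so
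$\varphi=g/(D(\delta)P_*)$ is a contrast. The projection inequality gives
\[
\E_{\kappa,G}\varphi-\E_{\kappa-\delta,G'}\varphi\ge D(\delta)
\qquad\text{for all }G,G'\in\mathcal G .
\]
Let $Z\sim\mathrm{Beta}(\kappa-\delta,\delta)$. The product of $Z$ and an
independent $\mathrm{Gamma}(\kappa,t)$ variable is
$\mathrm{Gamma}(\kappa-\delta,t)$. Hence
$\E_{\kappa-\delta,t}\varphi=\E\Phi(t/Z)$. Also
\[
\E\log(1/Z)=\frac{\Gamma'(\kappa)}{\Gamma(\kappa)}
-\frac{\Gamma'(\kappa-\delta)}{\Gamma(\kappa-\delta)}\le C\delta .
\]
So for $t\in\mathcal T$, $|\E_{\kappa-\delta,t}\varphi-\Phi(t)|$ is at most
the right-hand side of \eqref{eq:sep}, which we call $\Delta$.

Let $G$ and $G'$ each put mass $1/2$ at $t_0$. Let $G$ put the rest at a
minimiser of $\Phi$ on $\mathcal T$, and $G'$ at a maximiser. Then
$D(\delta)\le\Delta-\frac12(\max_{\mathcal T}\Phi-\min_{\mathcal T}\Phi)$.
Since $\Phi(t_0)=0$, the oscillation of $\Phi$ is at least
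$\sup_{\mathcal T}|\Phi|$.
\end{proof}

\subsection{The boundary}

\begin{theorem}[The free-level boundary for all estimators \lvl{M}]
\label{thm:lower}
Fix $\kappa>0$, $\kappa_c<\infty$, the pattern, the severity law and $0<a<b$.
There is $c>0$ such that
\[
\liminf_{I\to\infty}\ \inf_{\tilde\kappa}\
\sup_{\substack{\kappa_r\in\{\kappa-2r_I(c),\,\kappa\}\\ \mu_1,\dots,\mu_I\in[a,b]}}
P\bigl(|\tilde\kappa-\kappa_r|\ge r_I(c)\bigr)\ge\frac12 .
\]
The infimum is over all estimators that know the fixed quantities and observe
every count and amount in the complete $I\times J$ array.
\end{theorem}

\begin{proof}
Suppose $D(\delta)>0$ and take the contrast of Lemma~\ref{lem:sep}. The first
claim of Lemma~\ref{lem:flat} and \eqref{eq:sep} give
$\sup_{\mathcal T}|\Phi|\le C\delta$. For small $\delta$ the second claim
then applies with $M=\frac12\log(1/\delta)$. Using \eqref{eq:sep} again,
\begin{equation}\label{eq:modulus}
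D(\delta)\le C\delta\exp\bigl\{-c_2(\log(1/\delta))^{2/3}\bigr\}.
\end{equation}
This also holds if $D(\delta)=0$.

Take $\delta=2r_I(c)$ with $0<c<3^{-2/3}c_2$. For large $I$ we have
$\log(1/\delta)\ge\frac13\log I$. By \eqref{eq:modulus} there are
$G,G'\in\mathcal G$ such that $P=P_{\kappa,G}$ and $P'=P_{\kappa-\delta,G'}$
satisfy
\begin{equation}\label{eq:close}
\|P-P'\|=o(I^{-1/2}).
\end{equation}
Since $P\ge P_*/2$, the $\chi^2$ divergence of $P'$ from $P$ is at most
$2\|P-P'\|^2=o(1/I)$. The divergence of the $I$-fold products is
$(1+o(1/I))^I-1\to0$, so their total variation distance tends to zero.

Under the first hypothesis, let $\kappa_r=\kappa$ and $\mu_i=\kappa/t_i$,
with the $t_i$ drawn independently from $G$. Under the second, let
$\kappa_r=\kappa-\delta$ and $\mu_i=(\kappa-\delta)/t_i$, with the $t_i$
drawn from $G'$. For small $\delta$ all levels lie in $[a,b]$. The count
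arrays have the two product laws above, and the amounts have the same law
given the counts. So the two error probabilities of any test sum to at least
$1-o(1)$. Apply this to the test that picks the shape nearer to
$\tilde\kappa$, and bound the average over the levels by the supremum.
\end{proof}

If $w_1\ne w_2$ and $\E Y^4<\infty$, the parameters in
Theorem~\ref{thm:lower} lie in $\mathcal P_I(L,a)$ for all large $L$ and $I$.
For such $L$, the two theorems place the minimax error in probability over
$\mathcal P_I(L,a)$ between $r_I(c)$ and $r_I(C)$. The loss against the
parametric rate exceeds every power of $\log I$ and is below every power of
$I$.

\subsection{Without the cell shock}

One would expect the removal of a noise layer to help. The next result shows
the opposite. It concerns the negative binomial mixture, for which
\citet{I1999} ruled out the root-$n$ rate, and we include it for comparison
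with Theorem~\ref{thm:upper}.

\begin{proposition}[The single-frailty case is harder \lvl{M}]\label{prop:noshock}
Let $\kappa_c=\infty$, and fix the other quantities as in
Theorem~\ref{thm:lower}. There is $\gamma\in(0,1/2)$ such that the conclusion
of that theorem holds with $I^{-\gamma}$ in place of $r_I(c)$.
\end{proposition}

\begin{proof}
Put $q=1/(1+t)$. Then $P_{\kappa,t}(\bn)$ is $(1-q)^\kappa q^{n_1+\dots+n_J}$
times a factor free of $t$. By \eqref{eq:CS} at $t=3t_0/4$, $\Phi$ is a
holomorphic function of $q$, bounded by $C$, on the disc
$|q|<1/(1+3t_0/4)$. Let $m=\sup_{\mathcal T}|\Phi|$. The two-constants
theorem and Cauchy's estimate give $|d\Phi/dq|\le Cm^\omega$ on
$[0,1/(1+t_0)]$, for a fixed $\omega\in(0,1)$. Since
$|t\Phi'(t)|\le|d\Phi/dq|$, Lemma~\ref{lem:sep} yields
\[
D(\delta)\le\sup_{m\ge0}\bigl(C\delta m^\omega-m/2\bigr)\le C\delta^{1/(1-\omega)} .
\]
Take $(1-\omega)/2<\gamma<1/2$ and $\delta=2I^{-\gamma}$. Then
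\eqref{eq:close} holds, and the proof of Theorem~\ref{thm:lower} applies from
there.
\end{proof}

There is no conflict with the data-processing inequality. The shock acts
before the claims are counted, so shocked counts are not a randomisation of
unshocked ones. Informally, a large shock magnifies a small row intensity
until the counts can resolve it, and the small intensities are where a Gamma
frailty differs from levels with a floor.

\section{What the Free Levels Cost the Reserve Variance}\label{sec:variance}

\begin{corollary}[Minimax rate for the reserve variance \lvl{M}]\label{cor:variance}
Consider the stacked design and write $V=\Var(R)$.
\begin{enumerate}[label=(\roman*), itemsep=2pt]
\item There is an estimator $\hat V$, depending only on $L$ and the observed
paid amounts, such that for every $a>0$ and some $C=C(L,a)$,
\[
\sup_{\mathcal P_I(L,a)}P\bigl(|\hat V/V-1|>r_I(C)\bigr)\to0 .
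\]
\item In the setting of Theorem~\ref{thm:lower} with $\E Y^2<\infty$, there
is $c'>0$ such that every estimator of $V$ has relative error at least
$r_I(c')$ with worst-case probability at least $1/2-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Estimate $w$ by the column shares of the complete rows, and $\kappa_c$
and $A$ by \eqref{eq:kc}. The errors are $O_p(I^{-1/2})$, uniformly on the
class. The first cell of each row satisfies
\[
\E X_{i1}=w_1\bar Y\E\lambda_i,\qquad
\E[X_{i1}^2-AX_{i1}]=(1+1/\kappa_c)\,w_1^2\,\bar Y^2\E\lambda_i^2 .
\]
The coefficients $u_i$ and $v_i$ depend only on $k_i$ and $w$. Averaging
$X_{i1}$ and $X_{i1}^2$ over the rows with each value of $k_i$ therefore
estimates $V_1$, $V_2$ and $V_3$. By the fourth-moment bounds these errors
are also uniformly $O_p(I^{-1/2})$. Substitute all these estimates and
$\hat\kappa_r$ into \eqref{eq:V}. On the class the $V_j$ are bounded and
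$V_2\ge c$, so Theorem~\ref{thm:upper}(ii) gives the claim.

(ii) Use the two hypotheses in the proof of Theorem~\ref{thm:lower}. Under
either, the levels are independent and bounded. By \eqref{eq:V}, $V/I$ is
then within $O_p(I^{-1/2})$ of
\[
\alpha_1\E\lambda+\Bigl(\frac{\alpha_2}{1+\kappa_r}+\alpha_3\Bigr)\E\lambda^2 .
\]
Here $\lambda$ has the mixed law, and the constants $\alpha_j>0$ are the same
under both hypotheses. The moments $\E\lambda$ and $\E\lambda^2$ are fixed
multiples of $\E N_1$ and $\E N_1(N_1-1)$. Both functions of $N_1$ are square
integrable under $P_*$, so by \eqref{eq:close} each moment differs between
the hypotheses by $o(I^{-1/2})$.

Since $\E\lambda^2\ge a^2$, the two values of the display differ by at least
a constant times $\delta=2r_I(c)$. They are also bounded above and away from
zero. An estimator with relative error below $r_I(c/2)$ would thus identify
the hypothesis, outside an event of vanishing probability. The testing bound
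in the proof of Theorem~\ref{thm:lower} gives the claim with $c'=c/2$.
\end{proof}

\section{Precision at Practical Triangle Sizes}\label{sec:precision}

\subsection{A weak floor, or none}

The Beta--Gamma identity used in Lemma~\ref{lem:sep} also gives a
finite-sample limit on what a floor can achieve.

\begin{proposition}[The floor is needed \lvl{M, N}]\label{prop:nofloor}
Let $0<\kappa<\kappa'\le\infty$, $\mu>0$ and $a\ge0$. Let $W$ be
$\kappa'/\kappa$ times a $\mathrm{Beta}(\kappa,\kappa'-\kappa)$ variable, or
a $\mathrm{Gamma}(\kappa,\kappa)$ variable if $\kappa'=\infty$. With all
other parameters fixed, consider the hypotheses
\[
\kappa_r=\kappa\text{ and all }\mu_i=\mu
\qquad\text{against}\qquad
\kappa_r=\kappa'\text{ and all }\mu_i\ge a .
\]
The two worst-case error probabilities of any test sum to at least
$1-I\,P(\mu W<a)$. Moreover, for large $L$ no estimator of $\kappa_r$ is
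uniformly consistent on $\mathcal P_I(L)$.
\end{proposition}

\begin{proof}
Under $\kappa_r=\kappa'$, draw independent levels $\mu_i=\mu W_i$. Then
$\lambda_i\sim\mathrm{Gamma}(\kappa,\kappa/\mu)$, so the data have exactly
their law under the first hypothesis. The levels violate the floor with
probability at most $I\,P(\mu W<a)$, which gives the bound. For the last
claim take $a=0$ and $\kappa'<\infty$. The drawn levels are bounded and have
mean $\mu$, so for large $L$ they satisfy Definition~\ref{def:class}(iii)
with probability tending to one.
\end{proof}

Take ten rows with $30$ expected claims each, $\kappa=5$ and a floor of $5$
claims. For $\kappa'=\infty$ we have $P(W<1/6)<0.002$, so the two errors sum
to more than $0.98$. At this size and with this floor, no procedure
distinguishes substantial row heterogeneity from none. This supports the
practical warning of \citet{VO2026} for every estimator.

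\subsection{The information map}

Table~\ref{tab:map} summarises the results.

\begin{table}[!htbp]
\centering
\caption{Errors attainable with free levels, for fixed $J$ and
$I\to\infty$. Upper bounds assume Definition~\ref{def:class}. The entries
for $w$ and $\Var(R)$ refer to the stacked design.}
\label{tab:map}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Quantity & Cell shock & Levels & Result\\
\midrule
$w$, $A$, $\kappa_c$ & yes & floor & $O_p(I^{-1/2})$ by moments\\
$\kappa_r$ & yes & floor & minimax error between $r_I(c)$ and $r_I(C)$\\
$\Var(R)$, relative error & yes & floor & minimax error between $r_I(c)$ and $r_I(C)$\\
$\kappa_r$ & no & band $[a,b]$ & minimax error at least $I^{-\gamma}$, $\gamma<1/2$\\
$\kappa_r$ & yes & no floor & lower limit valid; no uniform consistency\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for Macro-Level Reserving}\label{sec:implications}

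\paragraph{What need not be imported.} With enough accident years sharing a
pattern, a severity law and the two dispersions, $\kappa_r$ requires no
exposure measure and no prior. The existence of a floor takes the place of an
anchor. If there is no floor, the estimator errs asymptotically towards small
$\kappa_r$, which overstates the row term of \eqref{eq:V}.

\paragraph{What counts add.} Theorem~\ref{thm:upper} uses two paid columns
and no severity model. Theorem~\ref{thm:lower} allows all counts and a known
severity. The extra information can therefore improve only the constant in
front of $(\log I)^{2/3}$.

\paragraph{What remains open.} We have not found the best such constant, and
the tuning of the estimator is not designed for small samples. The Gamma form
of both mixing layers is used throughout, and calendar-year effects are
excluded. The results concern $\kappa_r$ and the unconditional reserve
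variance. A credibility predictive for one open accident year also needs that
year's own level, which they do not supply.

\section{Conclusion}

The failure of the free-level likelihood does not mark the limit of the
information in a paid triangle. In the two-level Gamma hierarchy, under the
bounds of Definition~\ref{def:class} and a floor on the levels, the row
dispersion has minimax error $I^{-1/2}\exp\{\Theta((\log I)^{2/3})\}$. The
unconditional reserve variance of stacked triangles has the same relative
error. Removing the cell shock costs a power of $I$, and removing the floor
leaves a one-sided bound but no uniformly consistent estimator.

\end{document}
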